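# The combinatorics of optimal risk sharing between many rank-linear agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $n$ agents with rank-linear utilities share a bounded, continuously distributed risk, the optimal rule passes through regimes in which one coalition bears the marginal risk and the other agents are fully insured. We count these regimes, assuming that marginal utilities are bounded, continuous and strictly decreasing. For data definable in an o-minimal structure, their number is finite and bounded uniformly in the Pareto weights. For semialgebraic data of bounded degree it is at most $2^{O(n)}$, and we construct analytic examples of bounded degree in which $\Omega(2^{n/2})$ different coalitions occur. Computing the rule to a prescribed number of digits is #P-hard. By contrast, only $O(n^3)$ coalitions occur for rank-dependent utilities, provided the ratios of the rank weights have boundedly many intervals of monotonicity.

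**Keywords:** risk sharing, comonotonicity, rank-linear utility, o-minimality, computational complexity.

## 1 Introduction

For expected utilities, efficient risk sharing is described by Borch's rule [3]: weighted marginal utilities are equal. For more general concave law invariant utilities, optimal allocations remain comonotone (Landsberger and Meilijson [12]), but this constraint may bind, and some agents are then fully insured on some ranges of the aggregate risk.

The resulting pattern is well understood in two situations. If utilities are linear in the quantile, each layer of risk goes to the agent who values it most (Jouini, Schachermayer and Touzi [11], Ludkovski and Young [13]; see [1], [9] for recent extensions). If there are two agents, the problem is scalar (Carlier and Dana [4], Xu [18]). Exchange between many rank-dependent agents is studied in [2], [17].

Carlier and Lachapelle [5] considered any number of agents with strictly concave rank-linear utilities. They argued that the obstacle to an analytic solution is combinatorial, since so many coalitions could be the ones bearing the risk, and they turned to a numerical scheme. How many of these coalitions does an optimal rule really use? To our knowledge, it was not even known that the rule changes regime finitely often when the data are analytic.

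We prove the following, for a bounded risk with a continuous increasing distribution function and for bounded, continuous, strictly decreasing marginal utilities.

- For o-minimal data, the optimal rule consists of finitely many Borch rules of subcoalitions. For semialgebraic data of bounded degree there are at most $2^{O(n)}$ pieces (theorem 3.4).
- The exponential order is attained. With $2r+3$ agents whose utilities are analytic and algebraic of bounded degree, at least $2^{r-1}-2$ different coalitions can occur (theorem 4.3). For explicit utilities of this kind, computing the sup-convolution or the optimal rule to high precision is #P-hard (theorem 4.4).
- For rank-dependent agents whose rank weights have ratios with boundedly many intervals of monotonicity, only $O(n^3)$ coalitions occur (theorem 5.2). With power weights, nonincreasing absolute risk aversion and a nondecreasing hazard rate, each agent bears risk on at most one interval (theorem 5.4).

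The closest finiteness result we know is Pullan's theorem [15] for separated continuous *linear* programs with piecewise analytic data. Our argument is different. It extends the ironing condition of Mussa and Rosen [14] to coalitions, and then counts in a plane whatever the number of agents. Recursive doubling, on which our example rests, is a classical device in network optimization (Zadeh [19], Carstensen [6]).

Section 2 sets up the problem and its optimality conditions. The upper bound is proved in section 3. Section 4 contains the example and the hardness result, and section 5 treats rank-dependent utilities.

## 2 The risk-sharing problem

### 2.1 Preliminaries

The aggregate risk $X_0$ takes values in $[a,b]\subset\mathbb R_+$. Its law is $\mu$, and its distribution function $F$ is continuous, and strictly increasing on $[a,b]$. Agent $i\in\{1,\dots,n\}$ has the rank-linear utility
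$$V_i(X)=\int_0^1L_i(s,F_X^{-1}(s))\,ds,$$
where her Pareto weight is included in $L_i$. We study
$$\max_{x\in\mathcal A}J(x),\qquad J(x):=\sum_{i=1}^n\int_a^bL_i(F(t),x_i(t))\,d\mu(t),\tag{2.1}$$
where $\mathcal A$ is the set of $n$-tuples of nonnegative nondecreasing functions with $\sum_ix_i(t)=t$. Such functions are 1-Lipschitz. By [5, section 2], problem (2.1) is the sup-convolution problem for the $V_i$ when these are strictly concave and monotone, in particular when the $L_i$ are $C^2$ and
$$\partial_xL_i\ge0,\qquad \partial_{xx}L_i<0,\qquad\partial_{sx}L_i\le0.\tag{2.2}$$

Our standing assumption is:

**(H)** Each $L_i$ is continuous. The marginal utility $m_i(t,x):=\partial_xL_i(F(t),x)$ is continuous and bounded on $(a,b)\times[0,b]$, and strictly decreasing in $x$.

By compactness and strict concavity, (2.1) has a unique solution, denoted $x$.

**Definition 2.1.** *A* flat *of agent $i$ is a maximal nondegenerate interval on which $x_i$ is constant. It is* interior *if it lies in $(a,b)$. A* regime *is a maximal open interval on which each $x_i$ is either constant or strictly increasing. Its* coalition *is the set of agents whose share is strictly increasing.*

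We say that $x$ has finitely many regimes on an interval if finitely many regimes cover it up to a finite set. This holds as soon as only finitely many flats meet the interval.

We call the data *tame* if the $m_i$ are definable in one o-minimal expansion of the real field. We use the following facts [7].

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable function of one variable is piecewise constant or strictly monotone.
- The plane has finite cylindrical cell decompositions, compatible with given definable sets, on whose cells a given definable function is $C^1$.
- The numbers of pieces and cells are bounded in definable families.

There is such a structure containing the restricted analytic functions, the exponential, and primitives of continuous definable functions of one variable [16]. Powers, logarithms and truncated Gaussian laws are therefore allowed.

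The data have *degree at most $D$* if each $m_i$ is semialgebraic and its graph lies in an algebraic surface of degree at most $D$.

### 2.2 Optimality conditions

Set
$$p_i(t):=\int_t^bm_i(u,x_i(u))\,d\mu(u),\qquad P:=\max_ip_i.$$
We need a form of [5, theorem 3.1] that treats all agents symmetrically.

**Lemma 2.2.** *The share $x_i$ is locally constant on $\{p_i<P\}$. If all the $x_i(a)$ are positive, the $p_i(a)$ are equal.*

*Proof.* By Fubini's theorem,
$$J'(x)\cdot y=\sum_ip_i(a)y_i(a)+\int_a^b\sum_ip_i\dot y_i\,dt,$$
and $y=x$ maximizes this over $\mathcal A$. Since $y(a)$ and the $\dot y(t)$ range freely over simplices, both claims follow. □

Thus $p_i=P$ at both ends of an interior flat of $i$, and on every regime whose coalition contains $i$. Since $\mu$ has full support, $p_i=p_j$ on an interval implies $m_i(t,x_i(t))=m_j(t,x_j(t))$ there. In each regime, the coalition therefore follows Borch's rule.

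## 3 The number of regimes

The data are tame throughout this section.

### 3.1 Borch functions

Extend the $m_i$ to continuous definable functions on $(a,b)\times\mathbb R$, so that the $m_i(t,\cdot)$ are strictly decreasing and have a common range. Unless otherwise stated, we extend them with slope $-1$.

Let $Y_{jk}(t,z)$ be the solution $y$ of $m_j(t,y)=m_k(t,z)$. For a set $B$ of agents containing $k$, put
$$G_{k,B}(t,z):=t-\sum_{j\in B}Y_{jk}(t,z).$$
This is what remains for the agents outside $B$ when $B$ follows Borch's rule and $k$ receives $z$. It is continuous, definable and strictly decreasing in $z$.

On a regime with coalition $B\ni k$, the quantity $G_{k,B}(t,x_k(t))$ is constant and $x_j=Y_{jk}(t,x_k)$ for $j\in B$. Hence $x$ is definable on any interval where it has finitely many regimes.

A *grid* for $G=G_{k,B}$ is a finite subdivision of $(a,b)$ together with, over each open piece, finitely many continuous functions $\gamma_1<\dots<\gamma_l$, each constant or strictly monotone. The graphs cut the strip over the piece into $l+1$ open *bands*. We require that, in each band, $G$ be either strictly increasing on all horizontal segments or nonincreasing on all of them.

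Let $N$ be the least integer such that every $G_{k,B}$ has a grid with at most $N$ bands.

**Lemma 3.1.** *The number $N$ is finite, and bounded in any definable family of data. For data of degree at most $D$, one has $N=O((3D)^{6n})$.*

*Proof.* Take a cell decomposition such that $G$ is $C^1$ and $\partial_tG$ has constant sign on each open cell. Refine its base to make the graphs constant or strictly monotone. This gives the first two claims.

Suppose that the degree is at most $D$. By continuity, we may remove from the polynomial vanishing on the graph of $m_j$ all factors that depend on $(t,x)$ only. It then remains nonzero when $x=0$ or $x=b$ is substituted. The extended function thus satisfies $\Phi_j(t,x,m_j(t,x))=0$ for a nonzero polynomial $\Phi_j$ of degree at most $3D$.

Consider the complex variety defined by $\Phi_j(t,y_j,\lambda)=0$, $j\in B$. Its projection to the $(t,\lambda)$-plane has finite fibres outside an algebraic curve. The real points with $m_j(t,y_j)=\lambda$ for all $j\in B$ depend continuously on $(t,\lambda)$. By density, they all lie on components of dimension at most two.

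By Bézout's inequality these components have total degree at most $\Delta:=(3D)^n$, and linear maps do not increase degrees [10]. Hence $\Phi(t,z,G(t,z))=0$ for a nonzero squarefree real polynomial $\Phi(t,z,g)$ of degree at most $\Delta$.

Let $\Psi(t,z)$ be the product of the leading coefficient of $\Phi$ in $g$, its discriminant, and the resultants $\mathrm{Res}_g(\phi,\partial_t\phi)$ of its irreducible factors $\phi$ involving both $g$ and $t$. Then $\Psi\ne0$ and $d:=\deg\Psi=O(\Delta^2)$. On a connected open set where $\Psi\neq0$, the function $G$ is a simple root of one factor $\phi$. So $\partial_tG=-\partial_t\phi/\partial_g\phi$ vanishes there identically or nowhere.

Outside $O(d^2)$ abscissas, the curve $\Psi=0$ consists of at most $d$ disjoint graphs, each constant or strictly monotone. They form a grid with $O(d^3)$ bands. □

### 3.2 Flats

**Lemma 3.2.** *Consider an interior flat of agent $k$, with value $z$, on which $x$ is definable. There are a set $B\ni k$ with $|B|\ge2$ and points $t_0<t_1$ of the flat such that*
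$$G_{k,B}(t,z)\le G_{k,B}(t_0,z)=\sum_{j\notin B}x_j(t_0)\qquad\text{for all }t\in(t_0,t_1).\tag{3.1}$$
*Moreover, $B\setminus\{k\}$ is either the coalition of a regime, or equal to $\{j:p_j(t)>p_k(t)\}$ for all $t\in(t_0,t_1)$.*

*Proof.* Suppose first that $p_k=P$ on the whole flat. By definability, the flat contains an interval $(t_0,t_1)$ lying in a regime. Let $B$ consist of $k$ and the coalition of that regime. On this interval $x_j=Y_{jk}(t,z)$ for $j\in B$, and the other shares are constant. So (3.1) holds with equality.

Otherwise the flat contains a component $(\alpha,\beta)$ of $\{p_k<P\}$, with $p_k=P$ at both ends. On it, define
$$e_j(t):=x_j(t)-Y_{jk}(t,z),\qquad B(t):=\{j:p_j(t)>p_k(t)\},\qquad Z(t):=\sum_{j\in B(t)}e_j(t).$$
The set $B(t)$ is nonempty. The density of $d(p_j-p_k)$ with respect to $\mu$ is $m_k(t,z)-m_j(t,x_j)$, which has the sign of $e_j$. Since $e_j$ is definable, $p_j-p_k$ is piecewise monotone. Hence $B(t)$ changes finitely many times.

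An agent who enters $B(t)$ has $e_j>0$ just afterwards, and an agent who leaves has $e_j<0$ just before. Consequently
$$Z(t^-)\le Z(t)\le Z(t^+)\qquad\text{for all }t\in(\alpha,\beta).\tag{3.2}$$
Since $p_j\le p_k$ at $\alpha$ and $\beta$, the same observation shows that $Z>0$ near $\alpha$ and $Z<0$ near $\beta$.

Let $t_0:=\sup\{t:Z(t)\ge0\}\in(\alpha,\beta)$. By (3.2), $Z(t_0^+)=0$. Choose $t_1$ so that $B(t)$ is constant on $(t_0,t_1)$, and let $B$ be this set together with $k$. Agents outside $B$ satisfy $p_j\le p_k<P$ there, so their shares are constant. Therefore
$$G_{k,B}(t,z)-\sum_{j\notin B}x_j(t_0)=Z(t)<0\qquad\text{on }(t_0,t_1),$$
with limit zero at $t_0$. □

We call $B$ a *witness* of the flat if (3.1) holds for some $t_0<t_1$ in the flat.

**Lemma 3.3.** *A given set $B$ is a witness of at most $2N$ flats of agent $k$.*

*Proof.* Fix a grid for $G=G_{k,B}$ with at most $N$ bands. We first show that, for two points of a band of nonincreasing type,
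$$t<t',\ z\le z'\quad\Longrightarrow\quad G(t',z')\le G(t,z).\tag{3.3}$$
Let $\gamma^-<\gamma^+$ be the boundaries of the band, possibly infinite. Truncate the segment joining the two points between $\gamma^-+\varepsilon$ and $\gamma^+-\varepsilon$, for small $\varepsilon>0$. A decreasing boundary causes no truncation, since both endpoints are on the correct side of it. The result is thus a nondecreasing curve that joins the two points inside the band. Locally $G$ is nonincreasing in each variable, so it is nonincreasing along the curve. This proves (3.3).

After decreasing $t_1$, the segment $(t_0,t_1)\times\{z\}$ of (3.1) lies either on a constant graph or in a single band. Such a band is of nonincreasing type, by (3.1). Different flats have different values, so each of the fewer than $N$ constant graphs serves at most one flat.

Suppose that a band serves two flats, with data $(t_0,t_1,z)$ and $(t_0',t_1',z')$, where $t_1<t_0'$ and $z<z'$. Choose $t\in(t_0,t_1)$ and $z''\in(z,z')$ with $(t,z'')$ in the band. By (3.1), (3.3) and continuity,
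$$\sum_{j\notin B}x_j(t_0')=G(t_0',z')\le G(t,z'')<G(t,z)\le\sum_{j\notin B}x_j(t_0).$$
This is impossible, since the shares are nondecreasing. □

### 3.3 The upper bound

**Theorem 3.4.** *Assume (H) and tame data. The optimal rule is definable and has finitely many regimes, at most $n2^{n+1}N$. Their number is bounded in every definable family of data, and in particular uniformly in the positive Pareto weights. For data of degree at most $D$, it is $O(n2^n(3D)^{6n})$.*

*Proof.* We show by induction on $l$ that $x$ has finitely many regimes on any interval $I$ on which at most $l$ shares are nonconstant. This is clear for $l=1$.

For the inductive step, let $x_k$ be nonconstant on $I$, and consider a flat of $k$ contained in the interior of $I$. At most $l-1$ shares are nonconstant on this flat. So $x$ has finitely many regimes there, and is definable there. By lemma 3.2 the flat has a witness, and by lemma 3.3 there are finitely many such flats. At most two other flats of $k$ meet $I$. This completes the induction.

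Taking $l=n$, we find that $x$ is definable, so every interior flat has a witness. Each agent thus has at most $2N(2^{n-1}-1)$ interior flats and two other flats. Their endpoints delimit the regimes, which gives the bound. Lemma 3.1 gives the remaining claims. □

**Remark 3.5.** Smoothness cannot replace tameness. Any smooth $\bar x\in\mathcal A$, even one with infinitely many flats, is optimal for $m_i(t,x)=g(t)+\bar x_i(t)-x$, whatever the common term $g$.

## 4 Exponentially many coalitions

### 4.1 A storage problem

Given convex functions $\ell_i$, real *rates* $v_i$ and a constant $\Sigma$, consider
$$\min\ \mathcal I(y):=\int_0^T\sum_i\ell_i(y_i(\tau))\,d\tau\quad\text{subject to}\quad \dot y_i\ge-v_i,\quad\sum_iy_i=\Sigma,\tag{4.1}$$
over Lipschitz functions $y$. Up to a constant, $y_i(\tau)+v_i\tau$ will be the share of agent $i$. We call $y_i$ her *stock*, and say that she is *frozen* when $\dot y_i=-v_i$.

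A *certificate* for a feasible $e$ consists of bounded measurable functions $\xi$ and $\xi_i\in\partial\ell_i(e_i)$ such that $w_i(\tau):=\int_0^\tau(\xi-\xi_i)$ satisfies
$$w_i\ge0,\qquad w_i(T)=0,\qquad i\text{ is frozen on }\{w_i>0\}.\tag{4.2}$$

**Lemma 4.1.** *If $e$ has a certificate, then every feasible $y$ satisfies*
$$\mathcal I(y)-\mathcal I(e)\ge\sum_i\int_0^T\big[\ell_i(y_i)-\ell_i(e_i)-\xi_i(y_i-e_i)\big]\,d\tau,$$
*and each integrand is nonnegative.*

*Proof.* Since $\sum_i(y_i-e_i)=0$, an integration by parts gives
$$\sum_i\int\xi_i(y_i-e_i)=-\sum_i\int\dot w_i(y_i-e_i)=\sum_i\int w_i(\dot y_i+v_i)\ge0.$$
The integrands are nonnegative by convexity. □

We describe $\ell_i$ by a list of *shelves*, each with a size and a unit price in $(-K,K)$. Between zero and the total size, $\ell_i(e)$ is the least cost of storing the quantity $e$. Outside this interval, $\ell_i$ has slope $-K$ on the left and $K$ on the right. Thus a number $\xi\in[-K,K]$ belongs to $\partial\ell_i(e)$ when the shelves cheaper than $\xi$ are full and the dearer ones are empty.

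### 4.2 The construction

Fix positive integers $\kappa_1,\dots,\kappa_r$ with sum $\kappa$, and a rational $\theta>0$. Their values matter only for the hardness result. Put
$$M_k=4^k,\qquad K=4^{r+1},\qquad T_k=5^k(4\theta+\kappa),$$
$$\delta_0=2,\qquad v_k=2\delta_{k-1}-\frac{2\kappa_k}{T_{k-1}},\qquad\delta_k=\delta_{k-1}+v_k.$$
Note that $v_k>\delta_{k-1}\ge2$. Let $T=T_r$ and $\Sigma=\delta_rT/2$. There are $n=2r+3$ agents, with $1\le k\le r$:

| Agent | Rate | Shelves (size at price) |
|---|---|---|
| $A_k$ | $v_k$ | $3v_kT_{k-1}$ at $M_k$; $\ 2\kappa_k$ at $0$; $\ \delta_{k-1}T_{k-1}$ at $-3M_k$ |
| $B_k$ | $v_k$ | $\delta_{k-1}T_{k-1}$ at $3M_k$; $\ \kappa_k$ at each of $\pm2$; $\ 3v_kT_{k-1}$ at $-M_k$ |
| $C$ | $2$ | $2\theta$ at each of $\pm2$ |
| $E$ | $v_E\in\{1,2\}$ | $2\theta$ at each of $\pm1$ |
| $W$ | $-\delta_r$ | none, so $\ell_W(e)=K\lvert e\rvert$ |

Call a shelf *small* if its price is in $[-2,2]$. A *selection* $\sigma$ above level $k$ chooses one of $A_j,B_j$ for each $j>k$. The *store* $\mathcal S(k,\sigma)$ consists of all shelves of $C$, of $E$ and of the $A_j,B_j$ with $j\le k$, together with the small shelves of the selected agents.

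The distribution of prices in this store is symmetric about zero. Its size is $\delta_kT_k$. This is clear for $k=0$, and follows inductively from
$$3\delta_{k-1}T_{k-1}+2\kappa_k+6v_kT_{k-1}=5(\delta_{k-1}+v_k)T_{k-1}.$$

A *run of type $(k,\sigma)$* is a trajectory of the owners of this store, over a time interval of length $T_k$, with three properties.

1. The store goes from full to empty at total rate $\delta_k$, and $\dot e_i\ge-v_i$. The two other shelves of a selected agent stay full (negative price) and empty (positive price).
2. There are functions $\xi$ and $\xi_i\in\partial\ell_i(e_i)$ satisfying (4.2) on this interval, with $\xi_i=\xi$ for $C$ and the selected agents.
3. One has $|\xi|\le3M_k$ and $\int\xi=0$.

Let $\Gamma(v_E,\theta)$ be the minimum in (4.1), and write $\kappa(I)=\sum_{j\in I}\kappa_j$.

**Proposition 4.2.** *Runs of all types exist. The run of level $r$, completed by $e_W(\tau)=\delta_r(\tau-T/2)$, is feasible for (4.1) and has a certificate. Moreover,*
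$$\Gamma(1,\theta)-\Gamma(2,\theta)=2^r\theta^2+\sum_{I\subset\{1,\dots,r\}}\big(\theta-\kappa(I)\big)_+^2.\tag{4.3}$$

*Proof.* **Level zero.** If $v_E=2$, empty the store at rate 2 in decreasing order of price. Let $\xi$ and all the $\xi_i$ be the price of the shelf being emptied.

Suppose that $v_E=1$. Let $\rho$ be the sum of the $\kappa_j$ for which $A_j$ is selected. Call $C$ and the selected agents the *pool*. Its shelves in the store have size $R=2\theta+\kappa-\rho$ at each of the prices $\pm2$, and size $2\rho$ at price 0. Put $h=\max(\theta,2\theta-\rho)$, so that $h\le2\theta\le R$.

The first half of the run is as follows. At each step the pool empties shelves of price $\xi$.

| Duration | Outflow of the pool | Outflow of $E$ | $\xi$ | $\xi_E$ |
|---|---|---|---|---|
| $(R-h)/2$ | 2 | 0 | 2 | 2 |
| $h$ | 1 | 1 | 2 | 1 |
| $2\theta-h$ | 1 | 1 | 0 | 1 |
| $(\rho-\theta)_+/2$ | 2 | 0 | 0 | 0 |

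The second half takes these steps in reverse order, with opposite prices. Agent $E$ is frozen during the second and third steps. After them, $w_E=2(h-\theta)=2(\theta-\rho)_+$, which is nonnegative and vanishes whenever the fourth step is present. Since $w_E$ is symmetric about the midpoint, (4.2) holds.

**From level $k-1$ to level $k$.** Write $\delta=\delta_{k-1}$, $v=v_k$ and $M=M_k$. The run has five phases, each of length $T_{k-1}$. Stocks that are not mentioned stay constant.

| Phase | Frozen | Other motion | $\xi$ |
|---|---|---|---|
| 1 | $A_k$ | $B_k$ empties her shelf of price $3M$ at rate $\delta$ | $3M$ |
| 2 | $A_k$ | run of type $(k-1,\sigma\cup\{B_k\})$ | that of the run |
| 3 | $A_k,B_k$ | the rest of the store is refilled at rate $v-\delta$, in increasing order of price | price of the shelf being filled |
| 4 | $B_k$ | run of type $(k-1,\sigma\cup\{A_k\})$ | that of the run |
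| 5 | $B_k$ | $A_k$ empties her shelf of price $-3M$ at rate $\delta$ | $-3M$ |

The total outflow is $\delta+v=\delta_k$ in every phase. The shelves refilled in phase 3 are those not owned by $A_k$ or $B_k$. Their size is $\delta T_{k-1}-2\kappa_k=(v-\delta)T_{k-1}$, as required, and their prices are symmetric. Hence on each of phases 2, 3 and 4 we have $\int\xi=0$ and $|\xi|\le3M_{k-1}<M$.

During phases 1–3, agent $A_k$ empties exactly her shelf of price $M$, so $\dot w_{A_k}=\xi-M$. Thus $w_{A_k}$ rises to $2MT_{k-1}$ in phase 1, and decreases to zero in phases 2 and 3.

During phases 3–5, agent $B_k$ empties exactly her shelf of price $-M$, so $\dot w_{B_k}=\xi+M$. Thus $w_{B_k}$ rises to $2MT_{k-1}$ in phases 3 and 4, and decreases to zero in phase 5.

The participants in the two shorter runs keep their functions $\xi_i$ there. In all remaining cases take $\xi_i=\xi$. This is a subgradient, because cheaper shelves are full and dearer ones are empty; for selected agents we use $3M_k<M_j$ when $j>k$. Properties 1–3 follow.

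**Agent $W$.** She is frozen throughout and makes the total stock equal to $\Sigma$. Take $\xi_W=-K$ before $T/2$ and $\xi_W=K$ afterwards. By property 3, $w_W$ increases and then decreases to zero. We have a certificate, so the trajectory is optimal by lemma 4.1.

**Comparison of costs.** The trajectories for $v_E=1$ and $v_E=2$ differ only inside the runs of level zero, and only for their participants. There is one such run for each of the $2^r$ selections.

In the first half of such a run, the trajectories agree until time $(R-h)/2$. Measure the participants' total storage cost from its value at the midpoint, which is the same in both cases. It then starts from $2\theta+2h$.

- If $v_E=2$, it falls at rate 4 for a time $h/2$, then at rate 2 for a time $\theta$. Its integral is $h\theta+h^2/2+\theta^2$.
- If $v_E=1$, it falls at rate 3 for a time $h$, then at rate 1 for a time $2\theta-h$. Its integral is $h^2+2\theta^2$.

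By symmetry, the difference over the whole run is $\theta^2+(h-\theta)^2=\theta^2+(\theta-\rho)_+^2$. Summing over selections gives (4.3). □

### 4.3 Back to risk sharing

Call an economy *elementary* if $X_0$ is uniform on an interval with rational ends, (2.2) holds, and
$$L_i(s,x)=\Lambda(2-s)x-(1+\varepsilon s)\Big(c_{i0}+\sum_{j=1}^5c_{ij}\sqrt{\eta^2+(x-b_is-d_{ij})^2}\Big)$$
with rational coefficients and $\eta>0$. These utilities are analytic. Multiplying the 32 conjugates and clearing denominators shows that the degree of the data is bounded by an absolute constant.

Each $\ell_i$ of paragraph 4.2 is a constant plus at most five terms $c_{ij}|e-d|$, where $c_{ij}\ge0$ and $\sum_{j\ge1}c_{ij}=K$. For $0<\eta\le1$, define $\ell_i^\eta$ by replacing $|u|$ with $\sqrt{\eta^2+u^2}$. Then
$$0\le\ell_i^\eta-\ell_i\le K\eta,\qquad|(\ell_i^\eta)'|\le K,\qquad0<(\ell_i^\eta)''\le K/\eta.$$
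For $0\le\varepsilon\le1$, let $y$ minimize
$$\int_0^T(1+\varepsilon\tau/T)\sum_i\ell_i^\eta(y_i)\,d\tau\tag{4.4}$$
under the constraints of (4.1).

The sum of all the rates is $c=v_E+\sum_{k=1}^rv_k>0$, and feasible stocks satisfy $-v_i\le\dot y_i\le c-v_i$. The $\ell_i$ grow like $K|e|$. Comparison with the trajectory $e$ of proposition 4.2 therefore gives a bound $\|y\|_\infty<x_*$, where $x_*$ is independent of $\eta$ and $\varepsilon$. It can be taken to be a power of two with exponent polynomial in the binary length of $(\kappa_1,\dots,\kappa_r,\theta)$.

Let $a=nx_*+\Sigma$, let $X_0$ be uniform on $[a,a+cT]$, and set
$$L_i(s,x)=\Lambda(2-s)x-(1+\varepsilon s)\,\ell_i^\eta(x-x_*-v_iTs),\qquad\Lambda=2K\Big(1+\frac{T\max_i|v_i|}{\eta}\Big).$$
The bounds on $\ell_i^\eta$ give (2.2). So this economy is elementary for rational $\eta$ and $\varepsilon$. Under the change of variables
$$t=a+c\tau,\qquad x_i(t)=x_*+y_i(\tau)+v_i\tau,$$
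the functional $J$ becomes an explicit rational constant minus $1/T$ times (4.4). Thus $y$ gives the optimal rule, and all the $x_i(a)$ are positive.

**Theorem 4.3.** *For every $r\ge1$, there is an elementary economy with $2r+3$ agents whose optimal rule uses at least $2^{r-1}-2$ different coalitions. Consequently, for any sufficiently large fixed $D$, the largest number of regimes for at most $n$ agents, with data of degree at most $D$ satisfying (H), is $2^{\Theta(n)}$.*

*Proof.* Take $\kappa_k=\theta=1$, $v_E=2$, $\varepsilon=0$ and $\eta<1/(nKT)$. Then $\mathcal I(y)-\mathcal I(e)<1$.

There are $2^{r-1}$ runs of level one. Each begins with a phase in which $e_C=4$ and $\xi_C=12$, and ends with a phase in which $e_C=0$ and $\xi_C=-12$. We have $\partial\ell_C(4)=[2,K]$, $\partial\ell_C(0)=[-K,-2]$ and $K\ge16$. In both phases, the integrand of lemma 4.1 for $C$ is therefore at least $|y_C-e_C|$.

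The phases have length at least one. So $y_C>3$ somewhere in the first phase and $y_C<1$ somewhere in the last. Hence $y_C$ rises from 1 to 3 at least $2^{r-1}-1$ times.

By theorem 3.4 there are finitely many regimes. On a regime with coalition $S$, let $\zeta(\tau)$ be the common value of the $(\ell_i^\eta)'(y_i)$, $i\in S$. Write $v(S)=\sum_{i\in S}v_i$. On this regime, $\sum_{i\in S}y_i$ has derivative $c-v(S)$, and it is a strictly increasing function of $\zeta$ that depends only on $S$. Thus $\zeta$ and all stocks are monotone on each regime.

Moreover, $\zeta=T\,dP/d\tau+\Lambda(2-\tau/T)$. Since $P$ is a maximum of $C^1$ functions, $\zeta$ can only jump upwards between regimes.

Choose $y^*\in(1,3)$ so that neither $y^*$ nor $\zeta^*:=(\ell_C^\eta)'(y^*)$ is a one-sided limit of $y_C$ or $\zeta$, respectively, at an end of a regime. Whenever $y_C$ crosses $y^*$ upwards, $C$ belongs to the coalition, so $\zeta$ crosses $\zeta^*$ upwards. Between two such crossings, $\zeta$ crosses $\zeta^*$ downwards inside a regime. There are thus at least $2^{r-1}-2$ downward crossings.

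The coalition $S$ at a downward crossing satisfies $c-v(S)<0$. Almost everywhere on $[0,T]$, feasibility gives
$$\sum_{i\in S}\dot y_i=-\sum_{i\notin S}\dot y_i\le c-v(S)<0.$$
So $\sum_{i\in S}y_i$ takes the value corresponding to $\zeta^*$ only once. The downward crossings therefore have distinct coalitions. The last claim follows with theorem 3.4. □

**Theorem 4.4.** *Given an elementary economy written in binary and an integer $l$ written in unary, each of the following tasks is #P-hard under polynomial-time Turing reductions:*

1. *computing the sup-convolution to within $2^{-l}$;*
2. *computing the optimal shares $x(a)$ and $x(b)$ of the worst and best outcomes to within $2^{-l}$.*

*Proof.* Counting the subsets $I$ with $\kappa(I)\le\theta_0$, for a positive integer $\theta_0$, is #P-hard. As in Dyer and Frieze [8], we recover this count from a sum of truncated powers. With $\phi(\theta)=\sum_I(\theta-\kappa(I))_+^2$, it equals
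$$2\big[\phi(\theta_0+1)-2\phi(\theta_0+\tfrac12)+\phi(\theta_0)\big].$$
By (4.3), it suffices to compute six values of $\Gamma$ to within $1/40$. All parameters of paragraph 4.2 are computable in polynomial time.

For the first task, take $\varepsilon=0$ and $\eta\le1/(200nKT)$. The minimum of (4.4) is then within $1/200$ of $\Gamma$, and it is an explicit affine function of the sup-convolution.

For the second task, take $\varepsilon>0$. We use the du Bois-Reymond identity of the calculus of variations. Put
$$U=\sum_i\ell_i^\eta(y_i),\qquad g_i=(1+\varepsilon\tau/T)(\ell_i^\eta)'(y_i),\qquad w_i=T(P-p_i).$$
Then $g_i+\dot w_i$ does not depend on $i$. By lemma 2.2, $w_i(0)=w_i(T)=0$ and $\dot w_i(\dot y_i+v_i)=0$ almost everywhere. Since $\sum_i\dot y_i=0$,
$$\int_0^T(1+\varepsilon\tau/T)\dot U=\sum_i\int g_i\dot y_i=-\sum_i\int\dot w_i\dot y_i=\sum_iv_i\int\dot w_i=0.$$
An integration by parts gives
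$$\int_0^TU=\frac T\varepsilon\big[(1+\varepsilon)U(T)-U(0)\big].\tag{4.5}$$

Let $\bar U$ bound $|\sum_i\ell_i^\eta|$ along both $y$ and $e$. It can be chosen of polynomial binary length, independently of $\eta$ and $\varepsilon$. Comparing $y$ with $e$ in (4.4) yields
$$0\le\int_0^TU-\Gamma\le nKT\eta+2\varepsilon T\bar U.$$
This is less than $1/100$ for suitable $\eta$ and $\varepsilon$ of polynomial length. The $\ell_i^\eta$ are $K$-Lipschitz. By (4.5), polynomially many digits of $x(a)$ and $x(b)$ therefore determine $\Gamma$ to within $1/40$. □

**Remark 4.5.** Theorem 4.4 concerns running times polynomial in the input length and the number of digits. It is compatible with the good behaviour of the algorithm of [5] at moderate precision. We have not determined the exact base of the exponential in theorem 4.3.

## 5 The rank-dependent case

We now take $L_i(s,x)=\pi_i(s)u_i(x)$. The *rank weight* $\pi_i$ is continuous on $[0,1]$ and positive on $(0,1)$. The function $u_i$ is $C^1$ on $[0,b]$, with $u_i'$ positive and strictly decreasing.

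**Lemma 5.1.** *If $(\pi_k/\pi_j)\circ F$ is nonincreasing in the interior of an interval $I\subset[a,b]$, then $\{t\in I:p_j(t)\ge p_k(t)\}$ is an interval, possibly empty.*

*Proof.* Otherwise $p_k-p_j$ is positive inside some subinterval and zero at its ends. There $x_j$ is constant, so $m_k(t,x_k)/m_j(t,x_j)$ is nonincreasing. Since $d(p_k-p_j)=(m_j-m_k)\,d\mu$, the function $p_k-p_j$ is first nonincreasing and then nondecreasing. It cannot be positive inside. □

**Theorem 5.2.** *Suppose that, for each pair $j,k$, the interval $(0,1)$ splits into at most $q$ intervals on which $\pi_k/\pi_j$ is monotone. Then at most $2qn^3$ different coalitions occur, whatever the $u_i$ and $F$. If the data are also tame, there are at most $15qn^4N$ regimes.*

*Proof.* By lemma 5.1, at most $3q-1$ cuts per pair divide $(a,b)$ into at most $\frac32qn^2$ open pieces with the following property. On each piece, every pair can be labelled $(j,k)$ so that $(\pi_k/\pi_j)\circ F$ is nonincreasing, and either $p_j\ge p_k$ throughout or $p_j<p_k$ throughout.

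The coalitions of two regimes meeting the same piece are nested. Otherwise we can name them $S,S'$ and find a pair, labelled as above, with $j\in S\setminus S'$ and $k\in S'\setminus S$. Since $p_j=P$ on the first regime, $p_j\ge p_k$ on the whole piece. Where the second regime meets the piece, we then have $p_j=p_k=P$, so
$$u_j'(x_j)=\frac{\pi_k(F)}{\pi_j(F)}\,u_k'(x_k).$$
The right side is strictly decreasing, which forces $j\in S'$, a contradiction. Each piece thus contributes at most $n$ coalitions.

The sets $\{j:p_j(t)>\lambda\}$, for $t$ in one piece and $\lambda\in\mathbb R$, are also nested, because no difference $p_j-p_k$ takes both strict signs there. For tame data, lemma 3.2 therefore involves at most $3qn^3$ witnesses per agent. By lemma 3.3, each agent has at most $6qn^3N$ interior flats. The number of regimes is at most $1+n(12qn^3N+2)\le15qn^4N$. □

**Corollary 5.3.** *For a uniform risk, exponential utilities $u_i$, and polynomial rank weights of degree at most $D\ge1$, there are $O(n^5D^2)$ regimes.*

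*Proof.* The data are tame and we may take $q=2D$. Extend the marginal utilities as exponentials. Then $\partial_tG_{k,B}$ is a rational function of $t$ alone, with numerator of degree at most $nD$. Hence $N\le nD+1$. □

The last result covers the product utilities $(1-s)^{\alpha_i}(1+x)^{\beta_i}$ of [5], with a uniform or truncated Gaussian risk.

**Theorem 5.4.** *Let $\pi_i(s)=(1-s)^{\alpha_i}$ with $\alpha_i\ge0$. Assume that $u_i$ is $C^2$ on $[0,b]$, that $u_i''<0$, and that $R_i:=-u_i'/u_i''$ is nondecreasing. Assume also that $F$ is $C^1$ on $(a,b)$ with nondecreasing hazard rate $h=F'/(1-F)$. Then no agent has an interior flat. Each agent thus bears risk on at most one interval, and there are at most $2n-1$ regimes.*

*Proof.* Extend $u_i$ to $\mathbb R$ with $R_i$ continuous, and constant on each side of $[0,b]$. Then $u_i'$ has range $(0,\infty)$. Fix $k$ and let $y_j(t)=Y_{jk}(t,x_k(t))$, for this extension. Logarithmic differentiation gives, almost everywhere,
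$$\dot y_j=R_j(y_j)\Big[(\alpha_k-\alpha_j)h+\frac{\dot x_k}{R_k(x_k)}\Big].$$
Almost everywhere on $\{p_j=p_k\}$, one has $x_j=y_j$ and $\dot x_j=\dot y_j$. Put
$$g_j=(\alpha_k-\alpha_j)_+\,h\,R_j(y_j)\,\mathbf 1_{\{p_j\ge p_k\}},\qquad H=\sum_{j\ne k}g_j.$$
If $\alpha_j<\alpha_k$, then $y_j$ is nondecreasing, and by lemma 5.1 the set $\{p_j\ge p_k\}$ is an interval containing $b$. So $H$ is nondecreasing.

Almost everywhere on $\{p_k=P\}$ we have $\dot x_j\ge g_j$ for all $j\ne k$, and hence $\dot x_k\le1-H$. With lemma 2.2, this shows that $x_k$ is constant to the right of any point where $H\ge1$.

Suppose that $[t_1,t_2]$ is an interior flat of $k$. We claim that $x_j(t_2)-x_j(t_1)\le\int_{t_1}^{t_2}g_j$ for each $j\neq k$.

- On $\{p_j<p_k\}$, one has $\dot x_j=0$.
- Almost everywhere on $\{p_j=p_k\}$, one has $\dot x_j=\dot y_j\le g_j$.
- On a component of $\{p_j>p_k\}$ in the flat, $p_j-p_k$ vanishes at both ends. Its derivative has the sign of $x_j-y_j$, so $x_j\ge y_j$ at the left end and $x_j\le y_j$ at the right end. The increment of $x_j$ is at most that of $y_j$, and hence at most the integral of $g_j$.

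This proves the claim. Summing over $j$ gives $t_2-t_1\le\int_{t_1}^{t_2}H$, so $H(t_2)\ge1$. Then $x_k$ is constant on $[t_1,b]$, contradicting $t_2<b$.

Finally, the intervals on which the agents bear risk have at most $2n$ endpoints, among which are $a$ and $b$. □
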